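\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand\R{\mathbb{R}}
\newcommand\N{\mathbb{N}}
\newcommand\Z{\mathbb{Z}}
\newcommand\eps{\varepsilon}
\newcommand\PSPACE{\mathrm{PSPACE}}

\begin{document}

\title{Robustness of discrete time systems on a box.
A short proof that polynomial precision is polynomial space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reachability is undecidable for discrete time dynamical systems over the
reals, even for piecewise affine maps. A system is polynomially robust when
noise of magnitude $2^{-p(n)}$, with $p$ a polynomial, creates no new
reachable pair of rational points of size $n$. The main theorem of Blanc and
Bournez (2023) relates this notion to PSPACE. On a closed rational box,
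reachability is in PSPACE for a polynomially robust, locally Lipschitz map
that is computable in polynomial time on the rationals. Conversely, every
PSPACE language reduces to reachability for a polynomially robust piecewise
affine map, which need not be continuous.

We give a short, self-contained proof of both directions. For the first, we
round the points of a trajectory. This also works for discontinuous
piecewise affine maps on a box, so the two directions now meet on one class
of systems. For the second, we scale a clocked counter machine into the cube
$[0,1]^6$. Its rational trajectories stay on a lattice, and robustness holds
because the accumulated noise is smaller than the step of that lattice.
\end{abstract}

\section{Introduction}

Very simple dynamical systems over the reals can simulate Turing machines,
and so have an undecidable reachability problem \cite{Moo91,KCG94}. These
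simulations store information in arbitrarily remote digits. It is natural to
ask what is left of them when precision is limited.

\paragraph*{Motivation related to verification}
Fr\"anzle \cite{Fra99} and Asarin and Bouajjani \cite{AB01} showed, for
several models, that verification becomes decidable when the answer is
unaffected by sufficiently small noise. Blanc and Bournez \cite{BB23} made
this quantitative: if polynomially many digits suffice for the answer to be
stable, then polynomial space suffices to find it.

\paragraph*{Motivation related to models of computation}
For polynomial differential equations, computation time corresponds to the
length of the solution curve \cite{BGP17}. The theorem of Blanc and Bournez
and its converse give a counterpart for memory, which corresponds to
precision. So basic a correspondence should have an elementary proof.

\paragraph*{Related work and main results}
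We prove the following. The terms are defined at the end of this section.

\begin{theorem}[Polynomially robust to precision $\Leftrightarrow$ $\PSPACE$]
\label{th:main}\
\begin{enumerate}
\item[(a)] Let $f$ be a locally Lipschitz map of a closed rational box to
itself or, more generally, a piecewise Lipschitz one. If $f$ is computable
in polynomial time on the rationals and polynomially robust, then its
reachability relation is in $\PSPACE$.
\item[(b)] Every language in $\PSPACE$ reduces to the reachability relation
of a polynomially robust piecewise affine map (PAM). The map can be taken
total on $[0,1]^6$, and the polynomial of the form $3n+O(1)$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) contain Theorems 35 and 36 of \cite{BB23}. All our
references to that paper concern its arXiv version. Our PAM is
discontinuous, as the definition in \cite{BB23} allows, and the piecewise
version of (a) covers it.

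In \cite{BB23}, the upper bound is obtained by covering the box with balls
and building a graph on these balls. Two claims then translate perturbed
trajectories into paths, and paths back into perturbed trajectories. We take
short rational points as vertices and perturbed steps as edges. A path then
\emph{is} a perturbed trajectory, and the other direction is one triangle
inequality. We also avoid the intermediate Theorem 34 of \cite{BB23}, which
is false as stated.

For the converse, \cite{BB23} appeals in a few lines to the usual emulation
of a Turing machine. Robustness, however, concerns all pairs of rational
points, including those that encode no configuration, and it is not checked
there for such pairs. Blanc \cite{Bla26} takes over the upper bound and
gives a detailed hardness proof for a variant, in which a smooth system is
part of the input and the target is a box. That proof uses a base four
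encoding of the tape, a smooth approximation of the transition function, a
gap lemma and an error propagation lemma. We use counters instead of digits.
Each step then adds a fixed vector times a unit, errors grow only
quadratically with time, and one induction treats all rational points,
whether or not they encode anything.

Most ingredients are known. The search is Savitch's \cite{Sav70}. The
simulation by counters is classical \cite{Min67,FMR68}, and so is the
simulation of counters by PAMs \cite{BBKPT01}. Guessing intermediate points
at finite precision appears in \cite{BB24} for differential equations.
Bazille, Bournez, Gomaa and Pouly \cite{BBGP16} prove $\PSPACE$-completeness
for deterministically rounded PAMs, and discuss sending invalid points to a
trap. The closest in spirit is the work of Bournez \cite{Bou26} on
polynomial systems all of whose perturbed runs give the same verdict. He
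uses the fact that a rounded orbit is a perturbed orbit, as well as a scale
parameter, a resetting halt, and errors left to accumulate below the scale.
His scale is exempt from noise and his initial points are prescribed; here
neither is the case. Our contribution is to combine these ideas so that
robustness for all rational pairs follows from a lattice argument.

Sections \ref{sec:graphs} and \ref{sec:counters} recall, with proofs, the
two classical facts that we need. Section \ref{sec:embed} builds the PAM.
Section \ref{sec:discrete} proves Theorem \ref{th:main}, and also the
version of (a) for computable analysis. Section \ref{sec:without}, which the
proof does not use, refutes the intermediate statement mentioned above. We
do not revisit the other topics of \cite{BB23}, such as perturbed Turing
machines, continuous time, and perturbations of time and length.

\paragraph*{Preliminaries}
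We use the sup norm $\|\cdot\|$. Rationals are reduced fractions written in
binary, and $\ell(x)$ is the size of a rational point $x$. The product of
the denominators of $x$ is thus at most $2^{\ell(x)}$. Reductions are
many-one and run in polynomial time. A \emph{polyhedron} is the solution set
of finitely many linear inequalities with rational coefficients. These may
be strict, as they must if polyhedra are to partition a box.

A \emph{system} is a closed rational box $X\subseteq\R^d$ with a possibly
partial map $f:X\to X$. The system is fixed, and is not part of the input.
It is a \emph{PAM} if the domain of $f$ is a finite union of polyhedra, on
each of which $f$ is affine with rational coefficients. It is
\emph{piecewise Lipschitz} if the same holds with $f$ Lipschitz on each
polyhedron. Every PAM is piecewise Lipschitz. By compactness, so is every
locally Lipschitz map defined on all of $X$, with $X$ as its only piece.
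Saying that $f$ is \emph{computable on the rationals} includes that it maps
rational points to rational points. A PAM is computable on the rationals in
polynomial time.

A \emph{trajectory} is a sequence in $X$ with $x_{t+1}=f(x_t)$. An
\emph{$\eps$-trajectory} is a sequence in $X$ with
$\|x_{t+1}-f(x_t)\|<\eps$. For rational $x,y\in X$, write $R(x,y)$ if a
trajectory leads from $x$ to $y$, write $R_\eps(x,y)$ if an
$\eps$-trajectory does, and let $R_\omega=\bigcap_{\eps>0}R_\eps$. For a
polynomial $p:\N\to\N$, let $R_{\{p\}}(x,y)$ mean that $R_\eps(x,y)$ holds
for $\eps=2^{-p(\ell(x)+\ell(y))}$. Following \cite{BB23}, the system is
\emph{polynomially robust} if $R=R_{\{p\}}$ for some $p$. The inclusion
$R\subseteq R_{\{p\}}$ always holds.

\section{About reachability in graphs}
\label{sec:graphs}

\begin{lemma}[Savitch \cite{Sav70}]\label{lem:savitch}
Suppose that the vertices of a directed graph are binary words of length at
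most $m$, and that vertices and edges can be recognized in space $S$. Then
the existence of a path between two given vertices can be decided in space
$O(m^2+S)$.
\end{lemma}

\begin{proof}
Let $C_j(a,b)$ say that a path of length at most $2^j$ leads from $a$ to
$b$. Test $C_0$ directly. Test $C_{j+1}(a,b)$ by checking $C_j(a,c)$ and
$C_j(c,b)$ for each vertex $c$ in turn, reusing space. The answer is
$C_{m+1}$, and each level of the recursion stores $O(m)$ bits.
\end{proof}

\section{Counter machines}
\label{sec:counters}

A configuration of a three-counter machine is a vector
$c=(q,c_1,c_2,c_3)\in\N^4$, where $q$ is the control state. The program is a
finite list of rules
\[
 \text{if } c\in\Gamma_i \text{ then } c:=c+v_i, \qquad v_i\in\Z^4 .
\]
The guard $\Gamma_i$ fixes the value of $q$, and may also require $c_j=0$ or
$c_j\ge1$ for one counter. A counter is decremented only if the guard
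requires it to be at least $1$. The machine is deterministic: the guards are
pairwise disjoint, even as subsets of $\R^4$. It stops when no rule applies.

\begin{lemma}[Polynomial space with counters \cite{Min67,FMR68}]
\label{lem:counters}
Let $A\in\PSPACE$. There are a three-counter machine and a configuration
$c_{\rm acc}$, whose rule adds $0$, with the following property. From a word
$w$ one can compute in polynomial time a configuration $c_w$ and a binary
integer $N\ge2$ such that:
\begin{itemize}
\item $N$ bounds the entries of $c_{\rm acc}$ and of every configuration of
the run from $c_w$;
\item this run reaches $c_{\rm acc}$ within $N$ steps if $w\in A$, and never
if $w\notin A$.
\end{itemize}
\end{lemma}

\begin{proof}
Take a one-tape Turing machine that decides $A$ in polynomial space
$S>|w|$, hence in time $2^{O(S)}$. Let $B$ be the number of tape symbols.
Store the two halves of the tape in two counters, as integers in base $B$,
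with the blank as $0$ and the least significant digits at the head.

A step of the Turing machine amounts to a bounded number of multiplications
by $B$, additions of a digit, and divisions by $B$ with the remainder kept
in the control state. With the third counter as scratch space, each of these
takes $2^{O(S)}$ increments and decrements. On rejection, stop. On
acceptance, empty the counters and enter a new state whose only rule adds
$0$. Counter values and the time to get there are $2^{O(S)}$, so
$N=2^{\kappa S}$ works for a large enough integer constant $\kappa$.
\end{proof}

\section{Embedding counter machines in a cube}
\label{sec:embed}

Fix $A\in\PSPACE$ and the machine of Lemma \ref{lem:counters}. Write the
points of $X=[0,1]^6$ as $z=(u,h,c)$, with $c\in[0,1]^4$. We think of $u$ as
the unit in which everything is counted, and of $h$ as a clock that runs
down. Put $a_i=(0,-1,v_i)\in\Z^6$ and
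\[
 P_i=\{z\in X:\ u>0,\ \ c/u\in\Gamma_i,\ \ z+u\,a_i\in X\}.
\]
These sets are pairwise disjoint. Call a point \emph{live} if it lies in one
of them. With the sink $s=(1,0,\dots,0)$, define
\begin{equation}\label{eq:pam}
 f(z)=\begin{cases}
  z+u\,a_i & \text{if } z\in P_i,\\
  s & \text{if $z$ is not live.}
 \end{cases}
\end{equation}

Multiplying the guard by $u$ shows that $P_i$ is defined by $u>0$ and by
finitely many \emph{non-strict} inequalities
\begin{equation}\label{eq:ineq}
 \lambda\cdot z\ge\beta, \qquad \lambda\in\Z^6,\ \beta\in\Z .
\end{equation}
The points that are not live form a finite union of polyhedra, so $f$ is a
total PAM on $X$. A live point satisfies $h\ge u$. Hence no point at
distance less than $1/2$ from $s$ is live, and $f(s)=s$.

\begin{lemma}[Emulation]\label{lem:emul}
Let $x_w=(1,N,c_w)/N$ and $y_w=(1,0,c_{\rm acc})/N$. Then $w\in A$ iff
$R(x_w,y_w)$.
\end{lemma}

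\begin{proof}
Until it jumps to $s$, the trajectory from $x_w$ is at $(1,N-t,c^{(t)})/N$
at time $t$, where $c^{(t)}$ is the configuration of the machine after $t$
steps. This point is live iff $t<N$ and some rule applies to $c^{(t)}$. If
$w\in A$, the trajectory is therefore at $y_w$ at time $N$. If $w\notin A$,
no $c^{(t)}$ equals $c_{\rm acc}$, and $s\ne y_w$ because $N\ge2$.
\end{proof}

\section{Discrete time dynamical systems}
\label{sec:discrete}

\subsection{The case of rational systems}

We start with the upper bound, which rests on one lemma.

\begin{lemma}[Rounding]\label{lem:round}
For a piecewise Lipschitz system there is an integer $M$ with the following
property. If $n\in\N$ and $R_{2^{-n-2}}(x,y)$, then some
$2^{-n}$-trajectory from $x$ to $y$ has all its intermediate points rational
and of size at most $M(n+1)$.
\end{lemma}

\begin{proof}
Let $\delta=2^{-n-2}$, and let $x=x_0,\dots,x_T=y$ be a $\delta$-trajectory.
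Let the integer $L\ge1$ be a Lipschitz constant for all the pieces. For
$0<t<T$, choose a piece $P$ and a closed cube $C$ of the grid of step
$\delta/L$, both containing $x_t$. Let $\hat x_t$ be a rational point of
$P\cap C$ of size $O(n+1)$.

If $P=X$, a corner of $P\cap C$ will do. In general, take the average of the
vertices of the closure of $P\cap C$. There are boundedly many vertices,
each of size $O(n+1)$ by Cramer's rule. Their average is in the relative
interior of the closure, hence in the convex set $P\cap C$.

Put $\hat x_0=x$ and $\hat x_T=y$. For every $t<T$,
\begin{align*}
 \|f(\hat x_t)-\hat x_{t+1}\|
 &\le \|f(\hat x_t)-f(x_t)\|+\|f(x_t)-x_{t+1}\|\\
 &\quad+\|x_{t+1}-\hat x_{t+1}\|\\
 &<3\delta<2^{-n}. \qedhere
\end{align*}
\end{proof}

Given $x$ and $y$, let $G_n$ be the graph whose vertices are $x$, $y$ and
the rational points of $X$ of size at most $M(n+1)$. It has an edge from $a$
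to $b$ when $f(a)$ is defined and $\|f(a)-b\|<2^{-n}$. Write
$\mathrm{PATH}_n(x,y)$ if $G_n$ has a path from $x$ to $y$. By the lemma,
and because a path is a $2^{-n}$-trajectory,
\begin{equation}\label{eq:sandwich}
 R_{2^{-n-2}}(x,y)\ \Rightarrow\ \mathrm{PATH}_n(x,y)\ \Rightarrow\
 R_{2^{-n}}(x,y).
\end{equation}
As a first consequence, we recover Theorem 24 and Corollary 25 of
\cite{BB23}.

\begin{corollary}[Robust $\Rightarrow$ decidable]
If $f$ is piecewise Lipschitz and computable on the rationals, then
$R_\omega$ is co-computably enumerable. If moreover $R=R_\omega$, then $R$
is decidable.
\end{corollary}

\begin{proof}
By \eqref{eq:sandwich}, $R_\omega(x,y)$ holds iff the decidable condition
$\mathrm{PATH}_n(x,y)$ holds for every $n$. The relation $R$ is computably
enumerable, by iterating $f$.
\end{proof}

\begin{theorem}[Polynomially robust $\Rightarrow$ $\PSPACE$]\label{th:upper}
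Let $f$ be piecewise Lipschitz and computable in polynomial time on the
rationals. If $R=R_{\{p\}}$ for a polynomial $p$, then $R\in\PSPACE$.
\end{theorem}

\begin{proof}
Take $n=p(\ell(x)+\ell(y))$. The statement $R(x,y)$ implies the left end of
\eqref{eq:sandwich} and, by robustness, follows from its right end. So it is
equivalent to $\mathrm{PATH}_n(x,y)$, which Lemma \ref{lem:savitch} decides
in polynomial space.
\end{proof}

We turn to the converse. Noise can push a point out of its region, but that
only sends it to the sink, which the exact trajectory reaches anyway.

\begin{theorem}[$\PSPACE$ $\Rightarrow$ polynomially robust]\label{th:lower}
The PAM \eqref{eq:pam} satisfies $R=R_{\{p\}}$ with $p(n)=3n+2K$, for some
constant $K$. The language $A$ reduces to its reachability relation.
\end{theorem}

\begin{proof}
The reduction is Lemma \ref{lem:emul}. Let the integer $K\ge2$ bound every
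$\|a_i\|$, and every sum $\sum_j|\lambda_j|$ in \eqref{eq:ineq}. Let
$x,y\in X$ be rational, with a common denominator
$D\le2^{\ell(x)+\ell(y)}$. Then $\eps=2^{-p(\ell(x)+\ell(y))}$ satisfies
\[
 \eps<\frac1{K^2D^3}.
\]

The exact trajectory $(x_t)$ from $x$ stays in the lattice
$\Lambda=\frac1D\Z^6$, which also contains $y$ and $s$. As long as it is
live, it keeps the same unit $u\ge1/D$ and lowers $h$ by $u$ at each step.
After its first point that is not live, it stays at $s$. So $x_t$ can be
live only for $t<D$, and the trajectory reaches $s$.

Let $x=z_0,\dots,z_T=y$ be an $\eps$-trajectory. We must show $R(x,y)$.

\emph{Case 1: some $z_t$ with $t<T$ is not live.} Then
$\|z_{t+1}-s\|<\eps<1/2$, so $z_{t+1}$ is not live either. Repeating this
gives $\|y-s\|<\eps<1/D$. Both points are in $\Lambda$, so $y=s$, and
$R(x,y)$ holds.

\emph{Case 2: $z_0,\dots,z_{T-1}$ are all live.} We show by induction on
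$t\le T$ that
\begin{equation}\label{eq:ind}
 t\le D \quad\text{and}\quad \|z_t-x_t\|\le Kt^2\eps .
\end{equation}
Note that \eqref{eq:ind} implies $\|z_t-x_t\|<1/(KD)$.

The case $t=0$ is trivial. Assume \eqref{eq:ind} for some $t<T$, and let
$z_t\in P_i$. For each inequality \eqref{eq:ineq} of $P_i$,
\[
 \lambda\cdot x_t-\beta\ \ge\ -K\|z_t-x_t\|\ >\ -1/D .
\]
The left side is an integer multiple of $1/D$, so it is nonnegative. The
unit of $x_t$ is positive, being either $1$ or the unit of the live point
$x$. Hence $x_t\in P_i$.

In particular $t+1\le D$, and $x_t$ has the same unit as $x$. Since $f$
preserves the unit of a live point, the unit of $z_t$ differs from that of
$x$ by at most $t\eps$. The same branch of \eqref{eq:pam} applies to $z_t$
and $x_t$, so
\[
 \|z_{t+1}-x_{t+1}\|\le Kt^2\eps+Kt\eps+\eps\le K(t+1)^2\eps .
\]
This completes the induction. At $t=T$ we get $\|y-x_T\|<1/D$. Both points
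are in $\Lambda$, so $y=x_T$, and $R(x,y)$ holds.
\end{proof}

Theorems \ref{th:upper} and \ref{th:lower} prove Theorem \ref{th:main}. As
the first applies to every PAM on a box, we also get:

\begin{corollary}[Characterization of $\PSPACE$]
A language is in $\PSPACE$ iff it reduces to the reachability relation of a
polynomially robust PAM on a closed rational box. For some such PAM on
$[0,1]^6$, this relation is $\PSPACE$-complete.
\end{corollary}

\subsection{The case of computable systems}

Now let $f:X\to X$ be total and computable in polynomial time in the sense
of computable analysis \cite{Ko91}. It need not preserve the rationals. We
use only that, given a rational $a$ and an integer $n$, a rational point at
distance less than $2^{-n}$ from $f(a)$ can be computed in time polynomial
in $\ell(a)+n$.

Targets are now balls. For rational $x\in X$, rational $y$ and $k\in\N$,
write $R(x,y,k)$ if the trajectory from $x$ meets the closed ball of centre
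$y$ and radius $2^{-k}$. Define $R_\eps(x,y,k)$ in the same way. The next
statement gives Theorem 42 of \cite{BB23}, without its assumption that
reachable sets are closed.

\begin{theorem}[Polynomially robust $\Rightarrow$ $\PSPACE$, for balls]
Let $f$ be as above and locally Lipschitz. Assume that, for some polynomial
$p$, the relation $R(x,y,k)$ is always equivalent to $R_{2^{-n}}(x,y,k)$
with $n=p(\ell(x)+\ell(y)+k)$. Then $R(x,y,k)$ is decidable in space
polynomial in $\ell(x)+\ell(y)+k$.
\end{theorem}

\begin{proof}
Let $Y$ be the intersection of the ball with $X$. It is a rational box or
empty. Put $\delta=2^{-n-2}$, and let $g(a)$ be the computed approximation
with $\|g(a)-f(a)\|<\delta$. Join a rational point $a\in X$ to a rational
point $b\in X$ when $\|g(a)-b\|<3\delta$. A path is then a
$2^{-n}$-trajectory, so a path from $x$ to $Y$ implies $R(x,y,k)$.

Conversely, take an exact trajectory $x=x_0,\dots,x_T\in Y$. Round its
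intermediate points as in Lemma \ref{lem:round}. If $T>0$, also round $x_T$
to a corner of $Y\cap C$, where $C$ is a grid cube containing it. Then
$\|f(\hat x_t)-\hat x_{t+1}\|\le2\delta$, so we obtain a path from $x$ to
$Y$. Its points have size $O(n+\ell(x)+\ell(y)+k)$. It remains to apply
Lemma \ref{lem:savitch} to the points within this size bound, trying each of
those in $Y$ as the target.
\end{proof}

\section{Perturbed reachability without robustness}
\label{sec:without}

Our algorithm decides a relation that lies between two noise levels, as in
\eqref{eq:sandwich}. Theorem 34 of \cite{BB23} asserts more: that
$R_{\{p\}}$ itself is in $\PSPACE$ for every locally Lipschitz polynomial
time rational system on a box, robust or not. The following example shows
why we do not prove this.

\begin{proposition}[An exact noise level can be undecidable]
There is a Lipschitz map $f:[0,1]\to[0,1]$, computable in polynomial time on
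the rationals, for which $R_{\{p\}}$ is undecidable when $p(n)=n+3$.
\end{proposition}

\begin{proof}
For $e\ge1$ put $y_e=8^{-e}$, $x_e=4y_e$ and
$\eps_e=2^{-p(\ell(x_e)+\ell(y_e))}$, so that $\eps_e\le y_e/8$. If the
$e$-th Turing machine halts on the empty input at step $t\ge1$, let $b_e$ be
the nonnegative tent function with slopes $\pm1$ and support
$[2y_e+2^{-t}\eps_e,\ 2y_e+2^{1-t}\eps_e]$. Otherwise let $b_e=0$.

Set $f(z)=z/2$ outside the disjoint intervals $(y_e,3y_e)$. Set
\[
 f(z)=y_e-\eps_e+b_e(z) \quad\text{when } |z-2y_e|\le\eps_e ,
\]
and interpolate affinely on the remaining intervals. Then $f$ is
$1$-Lipschitz and $0\le f(z)\le z/2$.

A rational $z\in(y_e,3y_e)$ has $e=O(\ell(z))$. Unless it equals $2y_e$, it
is at distance at least $2^{-\ell(z)}y_e$ from $2y_e$. So $b_e(z)>0$ forces
$t\le\ell(z)$, and $f(z)$ can be computed in polynomial time by running the
machine for $\ell(z)$ steps.

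Consider an $\eps_e$-trajectory $(z_j)$ from $x_e$. The point $z_1$ can be
any point with $|z_1-2y_e|<\eps_e$. One can then take $z_2=y_e$ iff
$b_e(z_1)>0$. In all cases $z_2<y_e+\eps_e$, and $f(z)\le z/2$ keeps every
later point below $y_e$. Hence $R_{\{p\}}(x_e,y_e)$ holds iff the $e$-th
machine halts.
\end{proof}

The jump to the sink in \eqref{eq:pam} is what keeps the proof of Theorem
\ref{th:lower} short. We do not know whether a total \emph{continuous} PAM
on a box can be polynomially robust for all rational pairs and still have a
$\PSPACE$-hard reachability relation.

\end{document}
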